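\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\HS}{{\rm HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[Efficient drift estimation in a periodic fractional OU process]{Efficient drift estimation in a fractional Ornstein Uhlenbeck process with periodic mean of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum likelihood estimator of the drift of a fractional Ornstein Uhlenbeck process with periodic mean, observed over $n$ periods, for every Hurst parameter $H\in(0,1)$. Its standardized error is within $Cn^{-1/2}$ of the standard normal law in the quadratic Wasserstein distance, where $C$ depends neither on the number nor on the shape of the basis functions. We compute the covariance and prove a matching local minimax bound. For $H>1/2$ the rate $n^{1-H}$ known for least squares improves to $\sqrt n$, except for the coefficient of a constant term, for which $n^{1-H}$ is optimal. The mean reversion parameter can be estimated at rate $\sqrt n$ even without a parametric model for the mean.
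\end{abstract}
\maketitle

{\bf key words:} fractional Ornstein Uhlenbeck process, periodic mean function, maximum likelihood, dimension free normal approximation, local minimax bound

\section{Introduction}

An Ornstein Uhlenbeck process is pulled towards a fixed level at a speed $\alpha>0$. Seasonal data call for a level that moves periodically, which leads to the equation
$$dX_t=(L(t)-\alpha X_t)dt+\sigma dB_t$$
with a Brownian motion $B$ and a periodic function $L$. Maximum likelihood estimation in this model was developed by Dehling, Franke and Kott \cite{DFK}. To allow for long memory or for rough paths one replaces $B$ by a fractional Brownian motion $B^H$, the centered Gaussian process with $B^H_0=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. We thus consider
\begin{equation}\label{sde}
dX_t=(L(t)-\alpha X_t)dt+\sigma dB^H_t,\quad X_0=x_0,\qquad L=\sum_{i=1}^p\mu_i\varphi_i .
\end{equation}
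The functions $\varphi_i$ are known, linearly independent and $1$-periodic, and $p=0$ is allowed. The numbers $H\in(0,1)$ and $\sigma>0$ are known. The parameter $\theta=(\mu_1,\dots,\mu_p,\alpha)^t\in\R^p\times(0,\infty)$ is to be estimated from the path on $[0,n]$, $n\in\mathbb N$. An initial value independent of $B^H$ is covered by conditioning on it.

Dehling, Franke and Woerner \cite{DFW} introduced a least squares estimator for \eqref{sde} and showed that it is asymptotically normal at rate $n^{1-H}$ when $1/2<H<3/4$. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} proved strong consistency for all $H>1/2$ and pointed out that the limit covariance in \cite{DFW} needs a correction. Yu \cite{Yu} treated the same estimator for general $H$. That estimator contains a divergence integral whose evaluation requires the unknown $\alpha$. For Rosenblatt noise, Shevchenko and Tudor \cite{ST} proposed substitutes without such integrals. In these papers $p$ is fixed.

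The likelihood approach is well understood when $L$ is constant. For $L=0$ it goes back to Kleptsyna and Le Breton \cite{KL}, and the asymptotic variance is $2\alpha$ (cf.\ \cite{BK}). An unknown constant $L$ gives the fractional Vasicek model, see \cite{LR,TXY}. For this model Chiba and Takabatake \cite{CT} proved efficiency in the rough case by means of non-diagonal rate matrices, and Douissi \cite{Do} recently obtained Berry--Esseen bounds for drift estimators. For a general periodic mean and $H\ne1/2$ we know of no efficient estimator and no lower bound in the literature.

We provide both, for all $H\in(0,1)$ and uniformly in $p$. The maximum likelihood estimator $\hat\theta_n$ is an explicit function of the observed path. If $I_n$ denotes the Fisher information, our main result reads
$$\cW\big(I_n^{1/2}(\hat\theta_n-\theta),\cN(0,{\rm Id}_{p+1})\big)\le C(H,\alpha)\,n^{-1/2},$$
where $\cW$ is the quadratic Wasserstein distance between the laws. No relation between $p$ and $n$ is required. It turns out that for $H>1/2$ the whole vector $\theta$ is estimated at rate $\sqrt n$, unless the $\varphi_i$ span the constants. In that case exactly one coefficient is slower.

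We use the following notation. Put $d=H-1/2$, $\omega_k=2\pi k$ and
$$\kappa=\Gamma(2H+1)\sin\pi H,\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+1/2)}{\Gamma(3/2-H)} .$$
For a real $1$-periodic function $f\in L^2(0,1)$ with Fourier coefficients $f_k$ let
$$\bar f=\int_0^1f(t)dt,\qquad [f]^2=\kappa^{-1}\sum_{k\ne0}|\omega_k|^{2d}|f_k|^2,$$
and let $\cP$ be the space of such $f$ with $[f]<\infty$. It contains all periodic functions of bounded variation, and all square integrable ones if $H\le1/2$. We assume that $V={\rm span}(\varphi_1,\dots,\varphi_p)\subset\cP$, and remove this assumption in the last section. For $u\in\R^p$ we write $L_u=\sum_iu_i\varphi_i$. \emph{The constants $C$ and $n_0$ may change from line to line. They depend only on $H$ and $\alpha$, and can be chosen locally uniformly in $\alpha$.}

In section 2 we transform the noise into white noise and study the effect on the drift. Section 3 introduces the estimator. Sections 4, 5 and 6 contain the normal approximation, the explicit rates and covariances, and the lower bound. Section 7 deals with basis functions outside $\cP$.

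\section{Some preliminary facts on the whitened model}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(0,n)$. For operators, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. Let $J^\beta$ be the Riemann--Liouville integral of order $\beta$ and $J=J^1$.

Recall that $B^H_t=\int_0^tk_H(t,s)dW_s$ for a Brownian motion $W$. The operator $\cM$ with kernel $k_H$ is injective on $L^2(0,n)$. It equals $\sqrt\kappa\,Jt^dJ^dt^{-d}$ for $d\ge0$ and $\sqrt\kappa\,J^{1+2d}t^{-d}J^{-d}t^d$ for $d<0$, where powers of $t$ act by multiplication (cf.\ \cite{DU,Nu}; the factor $\sqrt\kappa$ makes $\Var B_1^H=1$). In both cases
\begin{equation}\label{powers}
\cM t^z=\frac{\sqrt\kappa\;\Gamma(z+1-d)}{(z+1+d)\Gamma(z+1)}\,t^{z+1+d},\qquad z>-1/2 .
\end{equation}
Put $W(w)=\int_0^nw\,dW$. For a Hilbert--Schmidt operator $T$ put $T\dot W=\int_0^nT(\cdot,s)dW_s$, so that $B^H=\cM\dot W$. If $f\in L^1(0,n)$ and $Jf$ lies in the range of $\cM$, we say that $Af$ exists and set
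$$Af=\cM^{-1}Jf .$$
This is the familiar transformation of the drift in the fractional Girsanov theorem (cf.\ \cite{NVV}). Its values on $(0,t)$ depend only on those of $f$ on $(0,t)$.

Let $|F|_\beta^2=\frac1{2\pi}\int_\R|\hat F(\omega)|^2|\omega|^{2\beta}d\omega$, where $\hat F(\omega)=\int F(t)e^{-i\omega t}dt$. Let $\mathcal E$ be the space of piecewise $C^1$ functions vanishing outside $[0,n]$. For $g\in\mathcal E$ put $g^\circ=-\int k_H(t,\cdot)\,dg(t)$, jumps included. Integration by parts and the spectral representation of $B^H$ give
\begin{equation}\label{dual}
\int g\,dB^H=W(g^\circ),\qquad\int g\,d(\cM w)=\langle g^\circ,w\rangle,\qquad\|g^\circ\|^2=\kappa|g|_{-d}^2 .
\end{equation}
In particular $\langle g^\circ,Af\rangle=\int gf$. Since $\cM$ is injective, the functions $g^\circ$ are dense in $L^2(0,n)$.

If $F\in L^2(\R)$ and $|F|_d<\infty$, then $|\int gF|\le\kappa^{-1/2}|F|_d\|g^\circ\|$. Representing this functional as $\langle g^\circ,w\rangle$ and taking $g=1_{[0,t]}$, we get $JF=\cM w$. Hence $AF$ exists and
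\begin{equation}\label{ext}
\|AF\|\le\kappa^{-1/2}|F|_d .
\end{equation}

We first compute $\|Af\|$ for periodic $f$. The form of the answer is suggested by regression with long memory errors (cf.\ \cite{Ya,Da}). What we need is an error bound that is uniform over $\cP$.

\begin{proposition}\label{norm}
Let $\nu_n(f)^2=n[f]^2+\lambda_H^{-1}n^{2-2H}\bar f^{\,2}$. For all $f\in\cP$ and $n\ge1$ the function $Af$ exists and
$$\big|\,\|Af\|^2-\nu_n(f)^2\big|\le Cn^{-1/2}\nu_n(f)^2 .$$
\end{proposition}
\begin{proof}
By \eqref{powers} with $z=-d$ we have $A1=\kappa^{-1/2}\Gamma(1-d)\Gamma(1-2d)^{-1}t^{-d}$. The reflection formula gives $\kappa\Gamma(1-2d)=2H\Gamma(1-d)\Gamma(1+d)$, and so $\|A1\|^2=\lambda_H^{-1}n^{2-2H}$.

For a real trigonometric polynomial $\psi$ with mean zero and $\beta\in\{0,d,-d\}$ put
$$\psi^{(\beta)}(t)=1_{[0,n]}(t)\sum_{k\ne0}|\omega_k|^{-\beta}\psi_ke^{i\omega_kt}.$$
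Since $n$ is an integer,
$$|\omega|^\beta\widehat{\psi^{(\beta)}}(\omega)-\widehat{\psi^{(0)}}(\omega)=\frac{1-e^{-in\omega}}{i}\sum_{k\ne0}\psi_k\frac{|\omega/\omega_k|^\beta-1}{\omega-\omega_k}.$$
The last fraction is bounded in modulus by $C\Phi(\omega,\omega_k)$, where
$$\Phi(\omega,y)=\frac{|\omega/y|^{d}+|y/\omega|^{d}}{|\omega|+|y|}.$$
To see this, use the mean value theorem if $|\omega/\omega_k-1|\le1/2$, and $5|\omega-\omega_k|\ge|\omega|+|\omega_k|$ otherwise. As $|d|<1/2$, we have $\int\Phi(\omega,y)|\omega|^{-1/2}d\omega=C|y|^{-1/2}$. Moreover $\Phi$ is symmetric and $y\mapsto\Phi(\omega,y)y^{-1/2}$ decreases on $(0,\infty)$, so that $\sum_{k\ne0}\Phi(\omega,\omega_k)|\omega_k|^{-1/2}\le C|\omega|^{-1/2}$. Schur's test yields
\begin{equation}\label{schur}
\int_\R\Big||\omega|^\beta\widehat{\psi^{(\beta)}}-\widehat{\psi^{(0)}}\Big|^2d\omega\le C\sum_k|\psi_k|^2 .
\end{equation}

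Now let $f$ be a trigonometric polynomial with mean zero. Choose $\psi_k=\kappa^{-1/2}|\omega_k|^df_k$ and $g=\kappa^{-1/2}\psi^{(-d)}$. Then $\sum|\psi_k|^2=[f]^2$ and $f1_{[0,n]}=\kappa^{1/2}\psi^{(d)}$. By \eqref{dual}, \eqref{ext}, Plancherel's identity and \eqref{schur},
\begin{align*}
\|Af-g^\circ\|^2&\le|\psi^{(d)}|_d^2-2\int\psi^{(d)}\psi^{(-d)}+|\psi^{(-d)}|_{-d}^2\\
&=\frac1{2\pi}\int_\R\Big||\omega|^d\widehat{\psi^{(d)}}-|\omega|^{-d}\widehat{\psi^{(-d)}}\Big|^2d\omega\le C[f]^2 .
\end{align*}
Again by \eqref{schur}, $\|g^\circ\|=|\psi^{(-d)}|_{-d}$ differs from $|\psi^{(0)}|_0=\sqrt n[f]$ by at most $C[f]$. Also $\langle g^\circ,A1\rangle=\int g=0$. Therefore
$$\big|\,\|Af\|-\sqrt n[f]\,\big|\le C[f],\qquad|\langle Af,A1\rangle|\le C[f]\,\|A1\| .$$
Expanding $\|A(f+c)\|^2$ for $c\in\R$ proves the claim for all trigonometric polynomials. For general $f\in\cP$ the Fourier partial sums converge in $L^2(0,n)$ and with respect to $\nu_n$. Their images under $A$ thus converge to some $w$ with $\cM w=Jf$, and the inequality passes to the limit.
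\end{proof}

Next we whiten the process itself. Let $R$ multiply the $k$-th Fourier coefficient by $(\alpha+i\omega_k)^{-1}$. Then
\begin{equation}\label{mean}
h:=RL\in\cP,\qquad m(t):=\E X_t=h(t)+(x_0-h(0))e^{-\alpha t}.
\end{equation}
Here $h(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds$ is the function called $\tilde h$ in \cite{DFW}. Applying \eqref{ext} to $e^{-\alpha|t|}$ shows that $\|Ae^{-\alpha\cdot}\|\le C$. In particular $Am$ exists. Define
$$Sw(t)=\frac12\int_0^t\Big(\frac{t^d}{s^d}+\frac{s^d}{t^d}\Big)w(s)ds,\qquad K=K_\alpha=S(1+\alpha S)^{-1}.$$
Since $S$ is a Hilbert--Schmidt Volterra operator, it is quasinilpotent, and $K$ is again a Hilbert--Schmidt Volterra operator. The kernel of $S$ comes from a representation in \cite{KL}. We include a short verification valid for all $H$.

\begin{proposition}\label{white}
If $Af$ exists and $y(t)=\int_0^te^{-\alpha(t-s)}f(s)ds$, then $Ay=KAf$. Moreover, almost surely $AX$ exists and
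$$AX=Am+\sigma K\dot W .$$
\end{proposition}
\begin{proof}
We have $St^z=\frac{z+1}{(z+1)^2-d^2}t^{z+1}$. Together with \eqref{powers} this gives $J\cM=\cM S$ on polynomials, hence on $L^2(0,n)$. Consequently $J(1+\alpha J)^{-1}\cM=\cM K$. Both claims follow, because $(1+\alpha J)y=\cM Af$ and $(1+\alpha J)(X-m)=\sigma\cM\dot W$.
\end{proof}

The following bounds are the reason why the dimension plays no role.

\begin{proposition}\label{op}
The operator $K+K^*$ is of trace class, and
$$\|K\|\le C,\qquad\Big|\,\|K\|_\HS^2-\frac n{2\alpha}\Big|\le C .$$
If $n\ge n_0$, $V$ is any finite dimensional subspace of $\cP$ and $\Pi$ is the orthogonal projection onto $AV$, then
$$\|K\Pi\|_\HS+\|\Pi K\|_\HS+|\tr\Pi K|\le C .$$
\end{proposition}
\begin{proof}
For $g\in\mathcal E$ let $\tilde g(s)=1_{[0,\infty)}(s)\int_s^\infty e^{-\alpha(t-s)}g(t)dt$, which belongs to $\mathcal E$. Proposition \ref{white} and Fubini's theorem give $\langle g^\circ,KAf\rangle=\int\tilde gf=\langle\tilde g^\circ,Af\rangle$. By \eqref{powers} the range of $A$ contains the polynomials, so $K^*g^\circ=\tilde g^\circ$. The Fourier transform of $\tilde g$ is a Riesz projection of $\hat g(\omega)/(\alpha-i\omega)$. The Hilbert transform is bounded on $L^2(\R,|\omega|^\beta d\omega)$ for $|\beta|<1$ (cf.\ \cite{St}). Hence $|\tilde g|_{-d}\le C|g|_{-d}$, and $\|K\|\le C$ follows from \eqref{dual}.

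The operator $S+S^*$ has the kernel $\frac12(t^ds^{-d}+t^{-d}s^d)$ on the whole square $(0,n)^2$. Thus it has rank at most two and trace $n$. We have $K=S-\alpha SK$, and $SK$ is of trace class with $\tr SK=\iint S(t,s)K(s,t)\,ds\,dt=0$, since both kernels are triangular. So $K+K^*$ is of trace class with trace $n$. Furthermore
\begin{align*}
E_1&:=K+K^*-2\alpha KK^*=(1+\alpha S)^{-1}(S+S^*)(1+\alpha S^*)^{-1},\\
E_2&:=K+K^*-2\alpha K^*K=(1+\alpha S^*)^{-1}(S+S^*)(1+\alpha S)^{-1}.
\end{align*}
The left expressions have norm at most $C$ and the right ones have rank at most two. Hence $E_1$ and $E_2$ have trace norm at most $C$. Taking traces we find $2\alpha\|K\|_\HS^2=n-\tr E_1$ and
$$2\tr\Pi K=2\alpha\|\Pi K\|_\HS^2+\tr\Pi E_1=2\alpha\|K\Pi\|_\HS^2+\tr\Pi E_2 .$$

It remains to bound $\|K\Pi\|_\HS$. By Proposition \ref{norm} we have $\frac12\nu_n(f)^2\le\|Af\|^2\le2\nu_n(f)^2$ on $\cP$ for $n\ge n_0$. The space $V'=\{f\in V:(Rf)(0)=0\}$ has codimension at most one in $V$. For $f\in V'$ the function $y$ of Proposition \ref{white} equals $Rf$, so $K=ARA^{-1}$ on $AV'$. The trigonometric system is orthogonal for $\nu_n$ and diagonalizes $R$. Therefore
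$$\|K\Pi\|_\HS^2\le\|K\|^2+4\sum_{k\in\mathbb Z}\frac1{\alpha^2+\omega_k^2}\le C.$$
\end{proof}

\section{The estimator and its representation}

Let $\Psi=(A\varphi_1,\dots,A\varphi_p,-AX)^t$ and
$$Y_t=\int_0^t\theta^t\Psi_s\,ds+\sigma W_t .$$
The process $\Psi$ is adapted and observable. The process $Y$ is observable as well. Indeed, \eqref{dual} gives $\int g\,dX=\int g^\circ dY$ for $g\in\mathcal E$. If $\|g_j^\circ-1_{[0,t]}\|\le2^{-j}$, then $\int g_j\,dX\to Y_t$ almost surely for every $\theta$. We apply the least squares recipe of \cite{DFK,DFW} to $Y$ instead of $X$ and define
\begin{equation}\label{mle}
\hat\theta_n=Q_n^{-1}P_n,\qquad Q_n=\frac1{\sigma^2}\int_0^n\Psi_s\Psi_s^t\,ds,\qquad P_n=\frac1{\sigma^2}\int_0^n\Psi_s\,dY_s .
\end{equation}
The last integral is an It\^o integral.

Since $\Psi$ is Gaussian and $\E\int_0^n|\Psi_s|^2ds<\infty$, Novikov's condition holds on all sufficiently short intervals. For $v=(u,a)\in\R^p\times\R$ we have $\cM(v^t\Psi)=J(L_u-aX)$. Girsanov's theorem therefore shows that the laws of the path are equivalent, with
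\begin{equation}\label{lik}
\log\frac{d\mathbb P_{\theta+v}}{d\mathbb P_\theta}=v^t(P_n-Q_n\theta)-\frac12v^tQ_nv .
\end{equation}
Thus $\hat\theta_n$ maximizes the likelihood over $\R^{p+1}$. The Fisher information is $I_n=I_n(\theta)=\E Q_n$, and by Proposition \ref{white}
\begin{equation}\label{info}
v^tI_nv=\sigma^{-2}\|A(L_u-am)\|^2+a^2\|K\|_\HS^2 .
\end{equation}

Dividing $X$ and all $\varphi_i$ by $\sigma$ leaves $\theta$, $\hat\theta_n$, $Q_n$ and $I_n$ unchanged. So we take $\sigma=1$ in the propositions and proofs below. Let $\Pi$ be the orthogonal projection onto $AV$ and $\Pi^\perp=1-\Pi$. Then $\xi=\Pi\dot W$ is a standard normal vector in the $p$-dimensional space $AV$. Put
$$N=\int_0^nAX\,dW-\langle AX,\xi\rangle,\qquad D=\|\Pi^\perp AX\|^2,$$
$$b=\Pi^\perp Am,\qquad s_n^2=\|b\|^2+\|K\|_\HS^2 .$$
By Proposition \ref{op} we have $s_n^2\ge n/(4\alpha)$ for $n\ge n_0$.

\begin{proposition}\label{rep}
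If $D>0$, then $Q_n$ is invertible and $\hat\theta_n-\theta=(u,\Delta)$ is given by
$$\Delta=-N/D,\qquad AL_u=\xi+\Delta\,\Pi AX .$$
Moreover $(\hat\theta_n-\theta)^tQ_n(\hat\theta_n-\theta)=\|\xi\|^2+\Delta^2D$.
\end{proposition}
\begin{proof}
If $D>0$, the components of $\Psi$ are linearly independent, and $Q_n$ is their Gram matrix. The first $p$ rows of $Q_n(\hat\theta_n-\theta)=\int\Psi\,dW$ say that $\Pi(AL_u-\Delta AX)=\xi$. Hence $AL_u-\Delta AX=\xi-\Delta\Pi^\perp AX$. The last row then reads $\langle AX,\xi\rangle-\Delta D=\int AX\,dW$. Finally, the quadratic form equals $\|AL_u-\Delta AX\|^2$.
\end{proof}

Proposition \ref{den} below shows that $D>0$ almost surely for $n\ge n_0$.

\section{The asymptotic normality of the estimator}

In this section we prove the main result. We denote by $\chi_{p+1}$ the law of the Euclidean norm of a standard normal vector in $\R^{p+1}$.

\begin{theorem}\label{main}
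Let $H\in(0,1)$ and $\alpha>0$. There are $C$ and $n_0$, depending only on $H$ and $\alpha$, such that for all $n\ge n_0$, all $p\ge0$, all linearly independent $\varphi_1,\dots,\varphi_p\in\cP$ and all $\mu,x_0,\sigma$,
\begin{align*}
\cW\big(I_n^{1/2}(\hat\theta_n-\theta),\,\cN(0,{\rm Id}_{p+1})\big)&\le Cn^{-1/2},\\
\cW\big(|Q_n^{1/2}(\hat\theta_n-\theta)|,\,\chi_{p+1}\big)&\le Cn^{-1/2}.
\end{align*}
\end{theorem}

We note two consequences before giving the proof. Projecting onto a line, we obtain for every $c\in\R^{p+1}$
\begin{equation}\label{risk}
\big|\E(c^t\hat\theta_n-c^t\theta)^2-c^tI_n^{-1}c\big|\le Cn^{-1/2}\,c^tI_n^{-1}c .
\end{equation}
Secondly, $Q_n$ is observable and the densities of $\chi_{p+1}$ are bounded uniformly in $p$. So the usual confidence ellipsoids built from $Q_n$ have asymptotically correct level, however fast $p$ grows with $n$.

\begin{proof}
We use Propositions \ref{den} and \ref{num} below. By \eqref{info} the linear map
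$$U:\R^{p+1}\to AV\times\R,\qquad U(u,a)=(AL_u-a\Pi Am,\;as_n),$$
satisfies $|Uv|^2=v^tI_nv$. Hence $UI_n^{-1/2}$ is an isometry, and it suffices to compare
$$U(\hat\theta_n-\theta)=(\xi+\Delta\,\Pi K\dot W,\;s_n\Delta)$$
with a standard normal vector. H\"older's inequality gives $\|\Delta\|_4\le C/s_n$. Since $\E\|\Pi K\dot W\|^4\le3\|\Pi K\|_\HS^4\le C$, we get $\E\|\Delta\,\Pi K\dot W\|^2\le C/s_n^2$. Next,
\begin{equation}\label{lin}
\Big\|\frac{s_nN}{D}-\frac{N_0}{s_n}\Big\|_2\le\Big\|\frac{N(D-s_n^2)}{s_nD}\Big\|_2+\frac{\|N-N_0\|_2}{s_n}\le\frac C{s_n}.
\end{equation}
So $U(\hat\theta_n-\theta)$ is within $C/s_n$ of $(\xi,-N_0/s_n)$ in $L^2(\Omega)$. The two components of the latter vector are independent, and the first is exactly standard normal. Its $\cW$-distance from the standard normal law is therefore at most $\cW(N_0/s_n,\cN(0,1))\le C/s_n$. This proves the first bound.

By Proposition \ref{rep}, $|Q_n^{1/2}(\hat\theta_n-\theta)|$ is the norm of $(\xi,\Delta\sqrt D)$. We have
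$$\|\Delta\sqrt D-\Delta s_n\|_2\le\|\Delta\|_4\,\|D-s_n^2\|_4/s_n\le C/s_n .$$
The second bound follows in the same way, since the norm is $1$-Lipschitz.
\end{proof}

\begin{proposition}\label{den}
For $n\ge n_0$ we have $\|D-s_n^2\|_{12}\le Cs_n$ and $\|1/D\|_{12}\le Cs_n^{-2}$.
\end{proposition}
\begin{proof}
With $T=\Pi^\perp K$ we have $D=\|b+T\dot W\|^2$. Thus
$$\E D=s_n^2-\|\Pi K\|_\HS^2,\qquad\Var D=4\|T^*b\|^2+2\|T^*T\|_\HS^2\le4\|K\|^2s_n^2 .$$
The first claim follows from Proposition \ref{op} and the equivalence of all moments of Gaussian polynomials of degree two (cf.\ \cite{Nu}).

Let $\gamma_j\le\gamma:=\|K\|^2$ be the eigenvalues of $TT^*$, and let $b_j$ be the coordinates of $b$ in an orthonormal eigenbasis. We have $\tau:=\sum_j\gamma_j\ge n/(2\alpha)-C$, so $\tau\ge52\gamma$ for $n\ge n_0$. For $t>0$ put $y=t/(1+2t\gamma)$. Using first the concavity of the logarithm and then $\log(1+2t\gamma)\ge2\gamma y$, we get
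\begin{align*}
\E e^{-tD}&=\prod_j(1+2t\gamma_j)^{-1/2}\exp\Big(-\frac{tb_j^2}{1+2t\gamma_j}\Big)\\
&\le(1+2t\gamma)^{-\tau/(2\gamma)}e^{-y\|b\|^2}\le(1+2t\gamma)^{-13}e^{-y\E D/2}.
\end{align*}
Since $t^{11}(1+2t\gamma)^{-13}dt=y^{11}dy$, it follows that
$$\E D^{-12}=\frac1{11!}\int_0^\infty t^{11}\E e^{-tD}dt\le(2/\E D)^{12}.$$
Finally $\E D\ge s_n^2/2$ for $n\ge n_0$.
\end{proof}

\begin{proposition}\label{num}
For $n\ge n_0$ we have $\|N\|_{12}\le Cs_n$, and there is a random variable $N_0$ independent of $\xi$ with
$$\|N-N_0\|_2\le C,\qquad\cW(N_0/s_n,\cN(0,1))\le C/s_n .$$
\end{proposition}
\begin{proof}
For a Hilbert--Schmidt operator $T$ and an orthonormal basis $(e_j)$ let
$$q(T)=\sum_{i,j}\langle Te_j,e_i\rangle\big(W(e_i)W(e_j)-\delta_{ij}\big)$$
be the double Wiener integral of its kernel. Then $\E q(T)^2\le2\|T\|_\HS^2$. Since $K$ is a Volterra operator, $\int K\dot W\,dW=q(K)$ and $\E q(K)^2=\|K\|_\HS^2$. Also $\langle K\dot W,\xi\rangle=q(\Pi K)+\tr\Pi K$. Therefore
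\begin{equation}\label{N}
N=W(b)+q(\Pi^\perp K)-\tr\Pi K .
\end{equation}
Put $N_0=W(b)+q(\Pi^\perp K\Pi^\perp)$. This variable depends only on the $W(w)$ with $w\perp AV$, so it is independent of $\xi$. By Proposition \ref{op} both $N$ and $W(b)+q(K)$ are within $C$ of $N_0$ in $L^2(\Omega)$. The variance of $W(b)+q(K)$ is $s_n^2$. Hence $s_*:=\|N_0\|_2$ satisfies $|s_*-s_n|\le C$, and the equivalence of moments gives $\|N\|_{12}\le Cs_n$.

Diagonalizing the symmetric part of $\Pi^\perp K\Pi^\perp$, we can write
$$N_0=\sum_j\big(c_jZ_j+\eta_j(Z_j^2-1)\big)$$
with independent standard normal $Z_j$, $|\eta_j|\le\|K\|$ and $s_*^2=\sum_j(c_j^2+2\eta_j^2)$. For smooth $\phi$ with bounded derivative, Gaussian integration by parts gives $\E[N_0\phi(N_0)]=\E[\Xi\phi'(N_0)]$ with $\Xi=\sum_j(c_j+\eta_jZ_j)(c_j+2\eta_jZ_j)$. Here
$$\E\Xi=s_*^2,\qquad\Var\Xi=\sum_j(9c_j^2\eta_j^2+8\eta_j^4)\le9\|K\|^2s_*^2 .$$
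We now use \cite[Proposition 3.1]{LNP}: if $F$ is centered and $\E[F\phi(F)]=\E[\tau(F)\phi'(F)]$ for all smooth test functions $\phi$, then $\cW(F,\cN(0,1))\le\|\tau(F)-1\|_2$. With $F=N_0/s_*$ and $\tau(F)=\E[\Xi\,|\,F]/s_*^2$ this gives the bound $3\|K\|/s_*$. Replacing $s_*$ by $s_n$ costs at most $|s_*-s_n|/s_n\le C/s_n$.
\end{proof}

\section{The rates of convergence of the estimator}

We now make the normalization explicit. With $h$ from \eqref{mean}, define a symmetric matrix $G$ and a vector $\ell$ by
$$v^tGv=\frac{a^2}{2\alpha}+\frac{[L_u-ah]^2}{\sigma^2}\quad\text{for }v=(u,a),\qquad\ell=(\bar\varphi_1,\dots,\bar\varphi_p,-\bar L/\alpha)^t .$$
Put $\varrho=1+|x_0-h(0)|/\sigma$ and
$$\bar I_n=nG+\frac{n^{2-2H}}{\sigma^2\lambda_H}\,\ell\ell^t .$$

\begin{theorem}\label{rates}
Let $H\in(0,1)$. For $n\ge n_0\varrho^2$ and every $c\ne0$,
\begin{equation}\label{explicit}
\cW\bigg(\frac{c^t(\hat\theta_n-\theta)}{(c^t\bar I_n^{-1}c)^{1/2}},\,\cN(0,1)\bigg)\le C\varrho\,n^{-1/2}.
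\end{equation}
For a fixed model the following limits hold as $n\to\infty$.

{\rm(a)} If $1\notin V$, then $G$ is positive definite. If in addition $H>1/2$ or $\ell=0$, then
$$\sqrt n(\hat\theta_n-\theta)\tod\cN(0,G^{-1}).$$

{\rm(b)} If $1\notin V$, $H<1/2$ and $\ell\ne0$, then $n^{1-H}\ell^t(\hat\theta_n-\theta)\tod\cN(0,\sigma^2\lambda_H)$ and
$$\sqrt n(\hat\theta_n-\theta)\tod\cN\Big(0,\;G^{-1}-\frac{G^{-1}\ell\ell^tG^{-1}}{\ell^tG^{-1}\ell}\Big).$$

{\rm(c)} If $1\in V$, choose the basis with $\varphi_1=1$, and let a star denote deletion of the first coordinate. Then $G_*$ is positive definite and for every $H$
$$\big(n^{1-H}\ell^t(\hat\theta_n-\theta),\;\sqrt n(\hat\theta_n-\theta)_*\big)\tod\cN(0,\sigma^2\lambda_H)\otimes\cN(0,G_*^{-1}).$$
\end{theorem}

It is instructive to compare this with earlier results. For $H=1/2$ we have $\kappa=\lambda_H=1$, and \eqref{explicit} gives the Brownian limit theorem of \cite{DFK}. Part (c) with $p=1$ is the Vasicek case of \cite{LR,TXY,CT}.

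Let now $H>1/2$, and let the basis be bounded and orthonormal as in \cite{DFW}. The normal equations of least squares have a matrix of order $n$, and their noise terms include $\sigma\int_0^n\varphi_i\,dB^H$. By \cite{BEV} this Gaussian variable has variance $\sigma^2(\bar\varphi_i^{\,2}+o(1))n^{2H}$. Hence the least squares error is not of smaller order than $n^{H-1}$ as soon as some $\bar\varphi_i\ne0$. If $1\notin V$, part (a) is then better by the factor $n^{H-1/2}$. The simplest example is a single season, $p=1$ and $\varphi_1=\sqrt2\,1_{[0,1/2)}$ on $[0,1)$. If $1\in V$, only $\hat\mu_1$ has the rate $n^{1-H}$. In both cases
$$\sqrt n(\hat\alpha_n-\alpha)\tod\cN\Big(0,\Big(\frac1{2\alpha}+\frac1{\sigma^2}\min_{f\in V}[h-f]^2\Big)^{-1}\Big).$$
This variance never exceeds the value $2\alpha$ for $L=0$. The slow rate for $\alpha$ discussed in \cite{DFW} is therefore not forced by the periodic mean.

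\begin{proof}
Since $\bar h=\bar L/\alpha$, the numbers $(v^tI_nv)^{1/2}$ and $(v^t\bar I_nv)^{1/2}$ are the Euclidean norms of
$$\big(\|A(L_u-am)\|,\;|a|\,\|K\|_\HS\big)\quad\text{and}\quad\big(\nu_n(L_u-ah),\;|a|\sqrt{n/(2\alpha)}\big).$$
In particular $\bar I_n$ is positive definite. We have $\|A(m-h)\|\le C\varrho$ and $|a|\le Cn^{-1/2}(v^t\bar I_nv)^{1/2}$. By Propositions \ref{norm} and \ref{op} the ratio of the two norms thus differs from $1$ by at most $C\varrho n^{-1/2}$. For $n\ge n_0\varrho^2$ the same holds for the dual norms $(c^tI_n^{-1}c)^{1/2}$ and $(c^t\bar I_n^{-1}c)^{1/2}$. So \eqref{explicit} follows from Theorem \ref{main}.

We have $v^tGv=0$ exactly when $a=0$ and $L_u$ is constant. This proves the assertions on definiteness. If $1\notin V$, the Sherman--Morrison formula gives
$$n\bar I_n^{-1}=G^{-1}-\frac{G^{-1}\ell\ell^tG^{-1}}{\ell^tG^{-1}\ell+\sigma^2\lambda_Hn^{2H-1}} .$$
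This converges to the matrices in (a) and (b), and in case (b) it gives $n^{2-2H}\ell^t\bar I_n^{-1}\ell\to\sigma^2\lambda_H$. In case (c) the form $\bar I_n$ is block diagonal in the coordinates $(\ell^tv,v_*)$, with blocks $n^{2-2H}/(\sigma^2\lambda_H)$ and $nG_*$. As $c$ in \eqref{explicit} may depend on $n$, the Cram\'er--Wold device completes the proof.
\end{proof}

Since our bounds do not depend on $p$, we may even let $p\to\infty$ for fixed $n$. Let $V_j$ be the space of trigonometric polynomials of degree at most $j$, and let $\hat\alpha_{n,j}$ be the last component of \eqref{mle} computed with $V=V_j$.

\begin{theorem}\label{semi}
Let $H\in(0,1)$ and let $L$ be an arbitrary unknown element of $\cP$. For $n\ge n_0$ the estimators $\hat\alpha_{n,j}$ converge in probability as $j\to\infty$ to an estimator $\hat\alpha_{n,\infty}$, and
$$\sup_{L\in\cP,\;x_0\in\R}n\,\E(\hat\alpha_{n,\infty}-\alpha)^2\le2\alpha+Cn^{-1/2}.$$
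For fixed $L$ and $x_0$ we have $\sqrt n(\hat\alpha_{n,\infty}-\alpha)\tod\cN(0,2\alpha)$.
\end{theorem}
\begin{proof}
Let $\Pi_j,N_j,D_j,s_{n,j}$ be the quantities of section 3 for $V=V_j$. As $dY=A(L-\alpha X)dt+dW$, the computation of Proposition \ref{rep} now gives
$$\hat\alpha_{n,j}-\alpha=-\frac{N_j+\langle AX,\Pi_j^\perp AL\rangle}{D_j}.$$
Propositions \ref{den} and \ref{num} and inequality \eqref{lin} do not use that $L\in V$. Hence $\cW(s_{n,j}N_j/D_j,\cN(0,1))\le Cn^{-1/2}$ for all $j$.

The projections $\Pi_j$ increase strongly to a projection $\Pi_\infty$, whose range contains $A\cP$ by Proposition \ref{norm}. So $\Pi_j^\perp AL\to0$. Further $\Pi_jK\to\Pi_\infty K$ in Hilbert--Schmidt norm, and $\tr\Pi_jK=\frac12\tr\Pi_j(K+K^*)$ converges because $K+K^*$ is of trace class. By \eqref{N}, $N_j$ converges in $L^2(\Omega)$. The $D_j$ decrease to a limit, which is almost surely positive by Proposition \ref{den} and Fatou's lemma. Thus $\hat\alpha_{n,\infty}$ exists. It is the same function of the path for all $(L,\alpha)$, since the corresponding laws are equivalent.

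By lower semicontinuity of $\cW$,
$$\cW\big(s_{n,\infty}(\hat\alpha_{n,\infty}-\alpha),\cN(0,1)\big)\le Cn^{-1/2},$$
where $s_{n,\infty}^2=\|\Pi_\infty^\perp A(m-h)\|^2+\|K\|_\HS^2$. This number lies between $n/(2\alpha)-C$ and $n/(2\alpha)+C\varrho^2$, and both claims follow.
\end{proof}

\section{The optimality of the estimator}

We show that none of these rates and variances can be improved. Fix $\theta$, write $I_n=I_n(\theta)$ and consider the neighbourhood $\Theta_n=\{\theta+v:v^tI_nv\le n^{1/3}\}$. For $c\ne0$ and an estimator $T_n$ of $c^t\theta$ put
$$\mathcal R_n(T_n)=\sup_{\theta'\in\Theta_n}\frac{\E_{\theta'}(T_n-c^t\theta')^2}{c^tI_n^{-1}c}.$$

\begin{theorem}\label{minimax}
Under the assumptions of Theorem \ref{main}, for $n\ge n_0$ and all $c\ne0$,
$$1-Cn^{-1/3}\le\inf_{T_n}\mathcal R_n(T_n)\le\mathcal R_n(c^t\hat\theta_n)\le1+Cn^{-1/3}.$$
\end{theorem}

The constants are again independent of the dimension. The case $p=0$ shows that the value $2\alpha$ in Theorem \ref{semi} cannot be lowered even when $L=0$ is known.

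\begin{proof}
The upper bound follows from \eqref{risk}, applied at $\theta'$, and Proposition \ref{cont} below.

For the lower bound let $r=n^{1/6}$ and $e=I_n^{-1}c/(c^tI_n^{-1}c)^{1/2}$. Then $e^tI_ne=1$ and $(c^te)^2=c^tI_n^{-1}c$. By \eqref{lik} the submodel $\theta+ze$, $|z|\le r$, has a likelihood that is smooth in $z$, a centered score, and information $i(z)=e^tI_n(\theta+ze)e$. The van Trees inequality \cite{GL} states that for an absolutely continuous prior density $\pi_0$ vanishing at $\pm r$, the quadratic Bayes risk for estimating $c^t(\theta+ze)$ is at least
$$\frac{(c^te)^2}{\int i\,\pi_0+\int(\pi_0')^2/\pi_0}.$$
For $\pi_0(z)=r^{-1}\cos^2(\pi z/(2r))$ the second integral equals $\pi^2n^{-1/3}$. The first is at most $1+Cn^{-1/3}$ by Proposition \ref{cont}.
\end{proof}

\begin{proposition}\label{cont}
For $n\ge n_0$ every $\theta'=(\mu',\alpha')\in\Theta_n$ satisfies $\alpha/2\le\alpha'\le2\alpha$ and
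$$(1-Cn^{-1/3})I_n\le I_n(\theta')\le(1+Cn^{-1/3})I_n .$$
\end{proposition}
\begin{proof}
Write $\theta'-\theta=(u',a')$ and $r=n^{1/6}$. By \eqref{info} we have $\|A(L_{u'}-a'm)\|\le r$ and $|a'|\,\|K\|_\HS\le r$. In particular $|a'|\le Cn^{-1/3}$, which gives the first claim.

Let $m_1$ be the mean function under $\theta'$. The difference $y=m_1-m$ solves $\dot y=-\alpha'y+L_{u'}-a'm$ with $y(0)=0$. Propositions \ref{white} and \ref{op} give $\|A(m_1-m)\|\le Cr$. The resolvent identity $K_{\alpha'}-K_\alpha=-a'K_{\alpha'}K_\alpha$ gives $\|K_{\alpha'}-K_\alpha\|_\HS\le Cr$. Hence, by \eqref{info}, for every $v=(u,a)$
$$\big|(v^tI_n(\theta')v)^{1/2}-(v^tI_nv)^{1/2}\big|\le Cr|a|\le Cn^{-1/3}(v^tI_nv)^{1/2}.$$
\end{proof}

\section{The case of irregular basis functions}

In \cite{DFW} the basis functions are only assumed to be bounded. To cover this setting completely, let $H>1/2$ and let the $\varphi_i$ be merely square integrable. Choose the basis so that $\varphi_1,\dots,\varphi_{p'}$ span $V\cap\cP$. The other coefficients can then be found without error.

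\begin{proposition}
For $i>p'$ there are trigonometric polynomials $g_j$, not depending on $\theta$, such that $\int_0^1g_j\,dX\to\mu_i$ almost surely for every $\theta$.
\end{proposition}
\begin{proof}
Take $n=1$. We still have $h=RL\in\cP$, so Proposition \ref{white} remains valid. Let $\mathcal T$ be the space of real trigonometric polynomials with mean zero, restricted to $[0,1]$, with the norm $[g]_*^2=\sum_{k\ne0}|\omega_k|^{-2d}|g_k|^2$. By \eqref{dual} and \eqref{schur} with $\beta=-d$ we have $\|g^\circ\|\le C[g]_*$.

Every continuous linear functional on $\mathcal T\times\R^p$ has the form $(g,z)\mapsto\int_0^1g\psi+u^tz$ with $\psi\in\cP$ and $u\in\R^p$. Suppose that it vanishes on the graph of the map $g\mapsto(\int_0^1g\varphi_l)_{l\le p}$. Then $\psi+L_u$ is constant, so $L_u\in\cP$ and $u_i=0$. By the Hahn--Banach theorem the closure of the graph contains the point $(0,e_i)$, where $e_i$ is the $i$-th unit vector. Thus there are $g_j\in\mathcal T$ with $\|g_j^\circ\|\le2^{-j}$ and $\int_0^1g_j\varphi_l\to\delta_{il}$ for all $l$. It follows that almost surely
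$$\int_0^1g_j\,dX=\int_0^1g_jL-\alpha\langle g_j^\circ,AX\rangle+W(g_j^\circ)\longrightarrow\mu_i .$$
\end{proof}

One now forms $Y$ from $dX_t-\sum_{i>p'}\mu_i\varphi_i(t)dt$ instead of $dX_t$, and keeps only $A\varphi_1,\dots,A\varphi_{p'}$ and $-AX$ in $\Psi$. The proofs above use $L$ only through the equation for $Y$ and through $h$ and $m$. Hence Theorems \ref{main}, \ref{rates} and \ref{minimax} hold for the remaining parameter $(\mu_1,\dots,\mu_{p'},\alpha)$, with $V\cap\cP$ in place of $V$ and with $h$, $m$ and $\bar L$ computed from the full function $L$.

\end{document}
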